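# A short convergence proof for vanilla gradient descent in robust spectral compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Yang and Xu stated that gradient descent without projection recovers a $K$-spectrally-sparse signal of length $N$ from $O(K^2\log^2N)$ random noisy samples, provided its Hankel matrix is incoherent, well conditioned and of bounded aspect ratio, and the noise is small, centered and sub-Gaussian. We give a short proof that uses no leave-one-out sequences. The iterates are measured in a single norm, built from the data, in which every perturbation in the gradient is small. We obtain linear convergence for all iterations under weaker conditions on the sample size, noise level and step size. One change to the original statement is needed: the factor $\kappa^5K/c_s$ in its noise term becomes $K+\log N$, where $\kappa$ is the condition number and $c_s$ measures the aspect ratio. A rank-one example shows that the original noise term is false in general.

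**Index Terms**—Spectral compressive sensing, Hankel matrix completion, gradient descent, implicit regularization.

## I. INTRODUCTION

In robust spectral compressive sensing one observes a random subset of the numbers

$$x_n=x_n^\star+\varepsilon_n,\qquad x_n^\star=\sum_{k=1}^K s_kz_k^n,\qquad n=0,\dots,N-1,\tag{1}$$

where $|z_k|\le1$ and $\varepsilon$ is noise, and one seeks $x^\star$. The Hankel matrix of $x^\star$ has rank $K$, so this is a structured matrix completion problem.

Chen and Chi [2] solved it by nuclear norm minimization. Cai, Wang and Wei [3] ran gradient descent on two factors of the Hankel matrix, with a projection that keeps the rows of the factors small. Later factorized methods [4], [5] retain such a projection. Row control of the iterates is unnecessary in blind super-resolution [6], but the measurements there are different.

Wu, Yang and Xu [1] removed the projection and called the result vanilla gradient descent (VGD). Theirs is the only earlier analysis of this algorithm that we know. It follows the leave-one-out method of [7], [8], attaching an auxiliary trajectory to each row and column and propagating four coupled estimates.

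The Hankel structure creates two obstacles for that argument, because a sample fills an entire skew-diagonal. First, the samples in a deleted row still occur in other rows, so deletion does not give independence. Second, the noise matrix does not have independent entries, although the proof of [1, Lemma 1] treats it so. Its norm carries an additional factor $\sqrt{\log N}$ [9].

### Contributions

We prove the main theorem of [1], with a corrected noise term, by induction on the actual iterates alone. The proof rests on three observations.

1. The sampling error in the gradient is a combination of fixed partial permutation matrices. Its coefficients are small in a weighted $\ell_2$ norm at every incoherent point near the solution.
2. There is a norm, dominating the largest row norm, in which all such combinations and the noise matrix are small by definition.
3. One moment computation shows that the true singular vectors are incoherent in this norm.

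Incoherence of the iterates then follows from the triangle inequality. We also show that the noise term of [1] cannot be kept as printed.

Several ingredients have precedents. Defining a norm through all products from a family of matrices goes back to Rota and Strang [10]. Moment bounds for powers of a random matrix applied to a delocalized vector appear in [11], and Jain and Netrapalli [12] used them for matrix completion. Both works concern independent entries. The plan of keeping the iterates both close and incoherent is that of [7]. Estimate (E2) below is a version of [2, Lemma 3], and identity (23) comes from [13, Lemma 5.4]. We prove both, and we use no lemma of [1].

### Notations and Organization

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ for the spectral norm, the Frobenius norm and the largest row norm. The standard basis vectors are $\mathbf e_i$, and $\circ$ is the entrywise product. Gradients, and adjoints marked by $*$, refer to the real inner product $\Re\langle A,B\rangle=\Re\operatorname{tr}(A^HB)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

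Section II fixes the model and Section III states the results. Section IV derives the theorem from three deterministic propositions, which are proved in the appendices. Section V contains the probabilistic estimates, Section VI the counterexample, and Section VII the conclusion.

## II. PRELIMINARIES

Let $N_1+N_2=N+1$ with $N_1\ge N_2>K$, and let $c_s=N/N_2$. For $z\in\mathbb C^N$, let $\mathcal Hz=(z_{i+j})\in\mathbb C^{N_1\times N_2}$. Its $n$th skew-diagonal has $\omega_n=\min\{n+1,N_2,N-n\}$ entries. Put $\mathcal D=\operatorname{diag}(\sqrt{\omega_n})$, so that $\mathcal G=\mathcal H\mathcal D^{-1}$ is an isometry. We use the Hermitian dilation

$$\mathcal S(z)=\begin{bmatrix}0&\mathcal Hz\\(\mathcal Hz)^H&0\end{bmatrix}=\sum_n\big(z_nJ_n+\bar z_nJ_n^H\big),\qquad J_n=\begin{bmatrix}0&\mathcal H\mathbf e_n\\0&0\end{bmatrix}.$$

Each $J_n$ is a partial permutation matrix, that is, a 0–1 matrix with at most one 1 in each row and column. Moreover, $J_nJ_n^H+J_n^HJ_n\preceq I$.

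**Signal.** Let $X=\mathcal Hx^\star=U\Sigma V^H$ be the compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_K>0$ and $\kappa=\sigma_1/\sigma_K$. We assume

$$\max\{\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\}\le\frac\nu N,\qquad \nu=\mu c_sK.\tag{2}$$

This forces $\mu\ge1$. The $\mu$-incoherence assumed in [1] is the condition $A_l^HA_l\succeq(N_l/\mu)I$, $l=1,2$, on the $N_l\times K$ Vandermonde matrices $A_l=(z_k^n)$. It implies (2), because the rows of $A_l$ have squared norm at most $K$.

For $Z=\begin{bmatrix}Z_U\\Z_V\end{bmatrix}\in\mathbb C^{(N_1+N_2)\times K}$, set

$$Z_\star=\begin{bmatrix}U\Sigma^{1/2}\\V\Sigma^{1/2}\end{bmatrix},\qquad \operatorname{dist}(Z)=\min_{Q\text{ unitary}}\|ZQ-Z_\star\|_F .$$

We call $Z$ *aligned* if $Q=I$ attains the minimum. In that case $Z_\star^HZ\succeq0$, by the polar decomposition.

**Sampling and noise.** Each index belongs to $\Omega$ independently with probability $p=M/N\le1$, and $\mathcal P_\Omega$ is the coordinate projection onto $\Omega$. The $\varepsilon_n$ are centered, and independent of each other and of $\Omega$. They have sub-Gaussian norm at most $\sigma$, meaning $\mathbb E\exp(|\varepsilon_n|^2/\sigma^2)\le2$. We put

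$$d_n=p^{-1}\mathbf 1\{n\in\Omega\},\qquad \xi=d\circ\varepsilon,\qquad \zeta=(d-1)\circ x^\star .$$

**Two cited inequalities.** Beyond textbook facts, we use only the following.

*Matrix Bernstein inequality* [14, Theorem 6.1.1]. Let $Y_n$ be independent centered symmetric $D\times D$ matrices with $\|Y_n\|\le R$ and $\|\sum\mathbb EY_n^2\|\le v$. Then

$$\mathbb P\Big(\Big\|\sum Y_n\Big\|\ge s\Big)\le2D\exp\Big(-\frac{s^2}{2v+2Rs/3}\Big).$$

*Hsu–Kakade–Zhang inequality* [15]. Let $w$ be a real random vector with $\mathbb Ee^{\langle a,w\rangle}\le e^{s^2\|a\|_2^2/2}$ for all $a$. For a fixed matrix $A$ and $u>0$,

$$\mathbb P\big(\|Aw\|_2>s\|A\|_F+s\sqrt{2u}\,\|A\|\big)\le e^{-u}.$$

## III. THE ALGORITHM AND MAIN RESULTS

### A. Objective function and algorithm

The objective of [1], [3] is

$$f(Z)=\frac12\big\|(\mathcal I-\mathcal G\mathcal G^H)(Z_UZ_V^H)\big\|_F^2+\frac1{2p}\big\|\mathcal P_\Omega\mathcal G^H(Z_UZ_V^H-\mathcal Hx)\big\|_2^2+\frac18\big\|Z_U^HZ_U-Z_V^HZ_V\big\|_F^2.\tag{3}$$

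**Algorithm 1 (VGD [1]).**

- Let $U^0\Sigma^0(V^0)^H$ be the rank-$K$ truncated SVD of $p^{-1}\mathcal H\mathcal P_\Omega x=\mathcal H(x^\star+\xi+\zeta)$.
- Set $Z_U^0=U^0(\Sigma^0)^{1/2}$ and $Z_V^0=V^0(\Sigma^0)^{1/2}$.
- For $t\ge0$, set $Z^{t+1}=Z^t-\eta\nabla f(Z^t)$.

Let $g=\mathcal D^{-1}\mathcal G^H(Z_UZ_V^H)-x^\star$ be the vector of skew-diagonal averages of $Z_UZ_V^H-X$, and let $h=(d-1)\circ g$. Then

$$\nabla f(Z)=\tfrac12ZZ^HZ-\mathcal S(x^\star+\xi-h)Z.\tag{4}$$

Indeed, the gradient of the first two terms of (3) with respect to $Y=Z_UZ_V^H$ is

$$Y-\mathcal H(x^\star+g)+\mathcal H(d\circ(g-\varepsilon))=Y-\mathcal H(x^\star+\xi-h).$$

The third term combines with $Y$ through $YZ_V+\frac12Z_U(Z_U^HZ_U-Z_V^HZ_V)=\frac12Z_UZ^HZ$, and likewise in the lower block.

### B. The guarantee stated by Wu, Yang and Xu

Theorem 1 of [1] assumes, for suitable absolute constants $C_3,C_4$,

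$$M\ge C_3\mu^2c_s^2\kappa^{11}K^2\log^2N,\qquad \frac\sigma{\sigma_K}\sqrt{\frac{N^2}{c_sM}}\le\frac{C_4}{\sqrt{\mu c_s^2\kappa^{11}K\log N}},\qquad 0<\eta\le\frac{\sigma_K}{800\sigma_1^2}.\tag{5}$$

It asserts that with probability exceeding $1-N^{-4}$, for $0\le t\le N^5$,

$$\operatorname{dist}(Z^t)\le(1-0.01\eta\sigma_K)^t\sqrt{\sigma_K}+\frac{C_2\sigma}{\sigma_K}\sqrt{\frac{\kappa^5K}{c_s}\cdot\frac{N^2}M}\,\sqrt{\sigma_1}.\tag{6}$$

Section VI shows that the last term is too small in two ways. It lacks a logarithm that the confidence level requires, and it gains a factor $c_s^{-1/2}$ that the actual error does not.

### C. Main results

Put $\Lambda=c_s+\log(\nu\kappa)$.

**Theorem 1.** *There are absolute constants $C_0,C_1$ such that the following holds in the model of Section II. Suppose that*

$$M\ge C_0\kappa^4\nu K\Lambda\log N,\qquad \frac{\sigma^2N^2}{\sigma_K^2M}\le\frac1{C_0\kappa^2\Lambda(K+\log N)},\qquad 0<\eta\le\frac1{2\sigma_1}.\tag{7}$$

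*Then for each $u>0$, with probability at least $1-N^{-7}-e^{-u}$, the iterates of Algorithm 1 satisfy, for all $t\ge0$,*

$$\operatorname{dist}(Z^t)\le\Big(1-\frac{\eta\sigma_K}2\Big)^t\sqrt{\sigma_K}+\frac{C_1\sigma}{\sigma_K}\sqrt{(K+u)\frac{N^2}M}\,\sqrt{\sigma_1}.\tag{8}$$

**Corollary 1.** *In the same model, assume (5) with $C_3$ large and $C_4$ small. With probability exceeding $1-N^{-4}$, inequality (6) holds for all $t\ge0$ with $\kappa^5K/c_s$ replaced by $K+\log N$. In particular, (6) holds as printed if there is no noise or if $c_s(K+\log N)\le C\kappa^5K$.*

*Proof.* By (5) we have $\nu\kappa\le M\le N$, so $K\Lambda\le2\nu\log N$. Also $\Lambda\le2\nu\kappa$. Hence

$$\kappa^4\nu K\Lambda\log N\le2\kappa^4\nu^2\log^2N,\qquad \kappa^2\Lambda(K+\log N)\le4\kappa^3\nu\log N,$$

and (5) implies (7). Take $u=5\log N$. ∎

**Remark 1.** For bounded $\mu,c_s,\kappa$, Theorem 1 needs $O(K^2\log(2K)\log N)$ samples, with or without noise. Separately from its main theorem, [1] claims $O(K^2\log N)$ in the noiseless case. We do not remove the factor $\log(2K)$ there.

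## IV. PROOF OF THEOREM 1

Replacing $(x,Z,\eta)$ by $(x/\sigma_K,Z/\sqrt{\sigma_K},\eta\sigma_K)$, we may assume $\sigma_K=1$ and $\sigma_1=\kappa$. This normalization and (7) are in force here, in Section V and in the appendices.

### A. Weights and an adapted norm

Let $L=\lceil\log N\rceil$, $\tau=\sigma N/\sqrt M$, $\theta=e^{-20}$ and $q_n=d_n+1\ge|d_n-1|$. For a constant $0<\gamma\le1/900$, define

$$r^2=\frac\gamma{\kappa\Lambda},\qquad b^2=\frac{64\kappa^3\nu}N,\qquad a_n=\min\Big\{b^2,\frac{r^2}{\omega_n}\Big\},\qquad \lambda_n=1200\,\kappa\,q_na_n.\tag{9}$$

Here $r$ and $b$ will bound the Frobenius norm and the row norms of the error. The formula for $\omega_n$ gives

$$\sum_na_n\le c_sr^2+2\int_0^N\min\Big\{b^2,\frac{r^2}s\Big\}\,ds=r^2\Big(c_s+2+2\log\frac{64\kappa^4\nu\Lambda}\gamma\Big)\le\frac{C\gamma\log(1/\gamma)}\kappa.\tag{10}$$

We may therefore fix the absolute constant $\gamma$ so that $\sum_n\mathbb E\lambda_n\le\theta$. The constant $C_0$ is chosen afterwards, as large as needed. In particular $N\ge M\ge C_0$ is large. By (7),

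$$\kappa(K+L)\tau^2+\frac{\kappa^3\nu KL}M\le\frac{4r^2}{C_0\gamma}.\tag{11}$$

Let $\mathcal B$ be the indexed family of $2N+2$ matrices

$$10\,\mathcal S(\xi),\qquad 10\,\mathcal S(\zeta),\qquad \sqrt{\lambda_n}\,J_n,\qquad \sqrt{\lambda_n}\,J_n^H\qquad(0\le n<N).$$

For any matrix $Z$ with $N+1$ rows, define

$$\|Z\|_\sharp^2=\sup_{k\ge0}\ \max_i\sum_{B_1,\dots,B_k\in\mathcal B}\big\|\mathbf e_i^TB_1\cdots B_kZ\big\|_2^2.\tag{12}$$

The term $k=0$ shows that $\|Z\|_{2,\infty}\le\|Z\|_\sharp$. We will show that VGD starts and stays in

$$\mathcal R=\{Z:\ \operatorname{dist}(Z)\le r,\ \ \|Z\|_\sharp\le b/2\}.$$

### B. The good event

Let $W=\operatorname{diag}(U,V)$, and define the real-linear map

$$\mathcal T\Delta=\mathcal G^H\big(\Delta_U\Sigma^{1/2}V^H+U\Sigma^{1/2}\Delta_V^H\big).$$

Its adjoint satisfies $\mathcal T^*\mathcal Dz=\mathcal S(z)Z_\star$. Lemmas 2–4 provide an event $\mathcal E$ of probability at least $1-N^{-7}$ on which

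$$\|\mathcal S(\xi)\|\le0.01,\qquad\|\mathcal S(\zeta)\|\le0.01,\qquad\sum_n\lambda_n\le0.1,\tag{E1}$$

$$\|\mathcal T^*\operatorname{diag}(d-1)\mathcal T\|\le0.1,\qquad|\Omega|\le2M,\tag{E2}$$

$$\|\mathcal S(\xi)Z_\star\|_F+\|\mathcal S(\zeta)Z_\star\|_F\le r/6,\tag{E3}$$

$$\|W\|_\sharp\le\sqrt{\nu/N}.\tag{E4}$$

By Lemma 3, outside a further event of probability at most $e^{-u}$ we also have

$$\|\mathcal S(\xi)Z_\star\|_F\le C\tau\sqrt{\kappa(K+u)}.\tag{13}$$

### C. Three propositions

The following statements are deterministic on $\mathcal E$. Let

$$\mathcal A\Delta=\Delta\Sigma+\operatorname{diag}(U\Sigma U^H,V\Sigma V^H)\Delta .$$

This operator is self-adjoint, with spectrum in $[1,2\kappa]$.

**Proposition 1 (local estimates).** *On $\mathcal E$, every aligned $Z=Z_\star+\Delta\in\mathcal R$ satisfies*

$$\|\mathcal S(h)Z\|_\sharp\le0.1\|Z\|_\sharp,\tag{14}$$

$$\|\nabla f(Z)-\mathcal A\Delta+\mathcal S(\xi)Z_\star\|_F\le\tfrac12\|\Delta\|_F.\tag{15}$$

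**Proposition 2 (initialization).** *On $\mathcal E$, we have $Z^0\in\mathcal R$.*

**Proposition 3 (one step).** *On $\mathcal E$, if $Z\in\mathcal R$, then $Z^+=Z-\eta\nabla f(Z)$ lies in $\mathcal R$ and*

$$\operatorname{dist}(Z^+)\le(1-\eta/2)\operatorname{dist}(Z)+\eta\|\mathcal S(\xi)Z_\star\|_F.\tag{16}$$

*Proof of Theorem 1.* By Propositions 2 and 3, all iterates lie in $\mathcal R$, and

$$\operatorname{dist}(Z^t)\le(1-\eta/2)^tr+2\|\mathcal S(\xi)Z_\star\|_F .$$

Use $r\le1$ and (13), and undo the normalization. ∎

## V. KEY LEMMAS

**Lemma 1.** *Assume (E1). The $k$th sum in (12) is at most $e^{-k}\|Z\|^2$, and $\|\cdot\|_\sharp$ is a norm with $\|ZR\|_\sharp\le\|Z\|_\sharp\|R\|$. For every $z\in\mathbb C^N$,*

$$\|\mathcal S(z)Z\|_\sharp\le\Big(2\sum_n\frac{|z_n|^2}{\lambda_n}\Big)^{1/2}\|Z\|_\sharp,\qquad \max\{\|\mathcal S(\xi)Z\|_\sharp,\|\mathcal S(\zeta)Z\|_\sharp\}\le0.1\|Z\|_\sharp.\tag{17}$$

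*Proof.* By (E1), $\sum_{B\in\mathcal B}BB^H\preceq0.12I\preceq e^{-1}I$. Applying this $k$ times gives the first claim, so (12) is finite. The triangle inequality and the bound for $ZR$ hold for each fixed $k$ and $i$, and pass to the supremum.

For scalars $c_B$, the Cauchy–Schwarz inequality gives

$$\Big\|\mathbf e_i^TB_1\cdots B_k\sum_Bc_BBZ\Big\|_2^2\le\Big(\sum_B|c_B|^2\Big)\sum_B\|\mathbf e_i^TB_1\cdots B_kBZ\|_2^2 .$$

Summing over $B_1,\dots,B_k$ produces the $(k+1)$st sum in (12). Hence $\|\sum_Bc_BBZ\|_\sharp\le(\sum_B|c_B|^2)^{1/2}\|Z\|_\sharp$, which contains (17). ∎

**Lemma 2.** *Let $\beta_\xi=2\tau\sqrt L$, $\beta_\zeta=\kappa\sqrt{2\nu L/M}$ and $\beta_\lambda=\theta$. Then $\beta_\xi,\beta_\zeta\le\theta/10$, and for $y\in\{\xi,\zeta,\lambda\}$,*

$$\sum_n\mathbb E|y_n|^j\le j!\,L\,(\beta_y/L)^j\qquad(j\ge2).\tag{18}$$

*With probability at least $1-N^{-8}$, (E1) holds and $\|\mathcal S(\zeta)\|\le32\beta_\zeta$.*

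*Proof.* The bounds on $\beta_\xi$ and $\beta_\zeta$ follow from (11). We check (18) for each sequence.

- For $\xi$, use $\mathbb E|\varepsilon_n|^j\le j!(2\sigma)^j$ and $M\ge L$ to get $\sum_n\mathbb E|\xi_n|^j\le j!M(2\tau/\sqrt M)^j\le j!L(2\tau/\sqrt L)^j$.
- For $\zeta$, (2) gives $|x_n^\star|\le\kappa\nu/N$. It also gives $\|x^\star\|_2^2\le2\kappa^2\nu/N$, because the first column and last row of $X$ contain all of $x^\star$. So $|\zeta_n|\le\kappa\nu/M\le\beta_\zeta/L$ and $\sum_n\mathbb E|\zeta_n|^2\le\beta_\zeta^2/L$.
- For $\lambda$, we have $0<\lambda_n\le C\kappa^4\nu/M\le\theta/L$ and $\sum_n\mathbb E\lambda_n\le\theta$.

Suppose independent real variables $Y_n$ satisfy (18) with parameter $\beta>0$, and let $s=L/(2\beta)$. Expanding the exponential gives $\mathbb E\exp(s\sum Y_n)\le\exp(s\sum\mathbb EY_n+L)$. Therefore

$$\mathbb P\Big(\sum Y_n>\sum\mathbb EY_n+22\beta\Big)\le N^{-10}.$$

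Applied to $\lambda$, this gives $\sum\lambda_n\le23\theta$.

Next, $\mathcal Hy$ is a submatrix of $(y_{(i+j)\bmod N})_{0\le i,j<N}$, whose norm is $\max_{0\le k<N}|\sum_ny_ne^{2\pi\mathrm ikn/N}|$. Apply the tail bound to both signs of the real and imaginary parts of these sums. This gives $\|\mathcal S(y)\|\le32\beta_y$ for $y=\xi,\zeta$. The total failure probability is at most $(8N+1)N^{-10}$. ∎

**Lemma 3.** *Condition (E2) holds with probability at least $1-N^{-9}$. It implies, for all $\Delta$ and $z$,*

$$\sum_nq_n|(\mathcal T\Delta)_n|^2\le5\kappa\|\Delta\|_F^2,\qquad \|\mathcal S(z)Z_\star\|_F^2\le5\kappa\sum_n\frac{\omega_n|z_n|^2}{q_n}.\tag{19}$$

*Given any $\Omega$ satisfying (E2), the bound (13) fails with probability at most $e^{-u}$. Condition (E3) holds with probability at least $1-2N^{-8}$.*

*Proof.* We have $\|\mathcal T\|^2\le2\kappa$. By (2) and Cauchy–Schwarz along a skew-diagonal, the $n$th coordinate $\mathcal T_n$ of $\mathcal T$ satisfies $\|\mathcal T_n\|^2\le2\kappa\nu/N$. Apply the matrix Bernstein inequality to $\sum_n(d_n-1)\mathcal T_n^*\mathcal T_n$ with

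$$R=2\kappa\nu/M,\qquad v=4\kappa^2\nu/M,\qquad D=2(N+1)K\le N^2,\qquad s=0.1.$$

Together with (7) and the Chernoff bound $\mathbb P(|\Omega|>2M)\le e^{-M/3}$, this proves the first claim.

Since $q=(d-1)+2$, condition (E2) gives $\|\operatorname{diag}(q)^{1/2}\mathcal T\|^2\le4\kappa+0.1\le5\kappa$. The two inequalities in (19) express this bound for the operator and for its adjoint.

Now fix $\Omega$ and regard $\varepsilon\mapsto\mathcal S(d\circ\varepsilon)Z_\star$ as a linear map on $\mathbb R^{2N}$. By (19), its squared operator norm is at most $5\kappa N^2/M$. Its squared Frobenius norm is at most $2|\Omega|p^{-2}\|Z_\star\|_F^2\le8\kappa KN^2/M$. The Hsu–Kakade–Zhang inequality with $s=C\sigma$ gives (13).

Finally, take $u=10L$ in (13), and use $\|\mathcal S(\zeta)Z_\star\|_F\le32\beta_\zeta\sqrt{2\kappa K}$ from Lemma 2. Then (11) gives (E3). ∎

The next lemma is the main probabilistic step. Because (12) sums over the products of each length, no union bound over products is needed.

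**Lemma 4.** *The probability that (E1) holds and (E4) fails is at most $N^{-8}$. When both hold,*

$$\|\mathcal S(x^\star)Z\|_\sharp\le b/4\qquad\text{whenever }\|Z\|\le2\sqrt\kappa.\tag{20}$$

*Proof.* Since $\mathcal S(x^\star)=WW^H\mathcal S(x^\star)$, Lemma 1 gives $\|\mathcal S(x^\star)Z\|_\sharp\le\kappa\|W\|_\sharp\|Z\|$. So (E4) implies (20).

To prove (E4), let $\Phi(A)=\sum_{B\in\mathcal B}BAB^H$. We must show, for all $k$ and $i$, that

$$Y=\frac N\nu\big[\Phi^k(WW^H)\big]_{ii}\le1 .$$

For $k=0$ this is (2). For $k\ge L$ it follows from Lemma 1, since $\|W\|=1$ and $e^{-L}\le\nu/N$. Fix $1\le k<L$ and $i$. We bound a moment of $Y\ge0$, without conditioning on (E1).

*Expansion.* Write $\mathcal S(\xi)$ and $\mathcal S(\zeta)$ in terms of $J_n$ and $J_n^H$. Then $\Phi$ is a sum of ten maps. Eight have the form $A\mapsto\sum_{n,n'}y_ny'_{n'}P_nAP'_{n'}$, and two have the form $A\mapsto\sum_n\lambda_nP_nAP_n^H$. Here $y,y'\in\{10\xi,10\bar\xi,10\zeta,10\bar\zeta\}$ and $P,P'\in\{J,J^H\}$.

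Multiplication by partial permutation matrices only moves or deletes entries, and all entries of $WW^H$ have modulus at most $\nu/N$. Thus $Y$ is a sum of $10^k$ forms

$$\sum_{n_1,\dots,n_\ell}c(n_1,\dots,n_\ell)\,y^{(1)}_{n_1}\cdots y^{(\ell)}_{n_\ell},\tag{21}$$

with deterministic coefficients of modulus at most 1, with $k\le\ell\le2k$, and with each $y^{(j)}\in\{10\xi,10\bar\xi,10\zeta,10\bar\zeta,\lambda\}$. Let $m=\lceil L/k\rceil$, so that $L\le km\le2L$. Then $Y^m$ is a sum of at most $100^L$ forms (21), now with $L\le\ell\le4L$.

*Expectation of one form.* Put $\alpha_{n,0}=1$, $\alpha_{n,1}=\mathbb E\lambda_n$, and

$$\alpha_{n,j}=\mathbb E|10\xi_n|^j+\mathbb E|10\zeta_n|^j+\mathbb E\lambda_n^j\qquad(j\ge2).$$

The expectation of any product of $j$ variables with the same index $n$ has modulus at most $\alpha_{n,j}$. For $j=1$ this uses that $\xi_n$ and $\zeta_n$ are centered. By Lemma 2 and the choice of $\gamma$,

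$$\sum_n\alpha_{n,j}\le3\,j!\,L\,(\theta/L)^j\qquad(j\ge1).$$

Variables with different indices are independent. Group the terms of (21) by the number $j_n$ of occurrences of each index $n$, and take $s=L/(2\theta)$. The expectation of (21) has modulus at most

$$\sum_{j_0+\dots+j_{N-1}=\ell}\ell!\prod_n\frac{\alpha_{n,j_n}}{j_n!}\ \le\ \frac{\ell!}{s^\ell}\prod_n\sum_{j\ge0}\frac{\alpha_{n,j}s^j}{j!}\ \le\ \Big(\frac\ell s\Big)^\ell e^{3L}\ \le\ (8e^3\theta)^L .$$

Hence $\mathbb P(Y>1)\le\mathbb EY^m\le(800e^3\theta)^L\le N^{-10}$. There are fewer than $(N+1)L\le N^2$ pairs $(k,i)$ to consider. ∎

## VI. NECESSITY OF THE CORRECTION

We return to the original units.

**Proposition 4.** *Let $K=1$, $x_n^\star=1$ for all $n$, $M=N$, $N_2\ge N^{3/4}$ and $\eta=1/(800\sigma_1)$. Let the $\varepsilon_n$ be independent centered real Gaussians with sub-Gaussian norm $\sigma=1/N$. For large $N$, the hypotheses (5) hold, $Z^t=Z^0$ for all $t$, and*

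$$\mathbb P\Big(\operatorname{dist}(Z^0)\ge c\sigma\sqrt{\frac{N_2\log N}{\sigma_1}}\Big)\ge\frac1N,\qquad \mathbb P\Big(\operatorname{dist}(Z^0)\ge c\sigma\sqrt{\frac N{\sigma_1}}\Big)\ge\frac1{13}.$$

*Proof.* Here $\mu=\kappa=1$, $c_s\le N^{1/4}$ and $\sigma_1=\sqrt{N_1N_2}$, so (5) and (7) hold for large $N$. Since $p=1$, we have $h=\zeta=0$. Then (4) gives $\nabla f(Z^0)=Z^0\Sigma^0-\mathcal S(x)Z^0=0$.

On $\mathcal E$, align $Z^0$ and apply Proposition 2 and (15). With $w=(\mathcal H\varepsilon)V$, this yields

$$2.5\,\sigma_1\operatorname{dist}(Z^0)\ge\|\mathcal S(\varepsilon)Z_\star\|_F\ge\sqrt{\sigma_1}\,\|w\|_2 .$$

Take $U$ and $V$ to be the positive constant unit vectors, and let $s^2=3\sigma^2/8$ be the noise variance. The Gaussian variable $U^Hw=\sum_n\omega_n\varepsilon_n/\sqrt{N_1N_2}$ has variance at least $s^2N_1N_2/N\ge s^2N_2/2$. So $\|w\|_2\ge s\sqrt{N_2(\log N)/2}$ with probability at least $2/N$.

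Also $\mathbb E\|w\|_2^2=s^2N_1$ and $\mathbb E\|w\|_2^4\le3s^4N_1^2$. By the Paley–Zygmund inequality, $\|w\|_2^2\ge s^2N_1/2$ with probability at least $1/12$. Subtract $\mathbb P(\mathcal E^c)\le N^{-7}$ in both cases. ∎

In this example the right side of (6) at $t=N^5$ is $(C_2+o(1))\sigma\sqrt{N_2/\sigma_1}$. Whatever the absolute constants, for large $N$ the following hold.

- If $N_1=N_2$, then (6) fails with probability at least $1/N$. The first lower bound matches Corollary 1 up to a constant.
- If $N_2=\lceil N^{3/4}\rceil$, then (6) fails with probability at least $1/13$. The second lower bound matches (8) for constant $u$.

## VII. CONCLUSION

Under incoherence and conditions (7), VGD converges linearly down to the noise level in (8), with no projection and no limit on the number of steps. This proves the guarantee of [1] after a necessary correction of its noise term. The dependence of the iterates on the data causes no difficulty, because one event makes the whole region $\mathcal R$ invariant under a gradient step.

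## APPENDIX A: PROOF OF PROPOSITION 1

**1) The residual.** The rows of $Z$ and $Z_\star$ have norm at most $b/2$. Hence $\|\Delta\|_{2,\infty}\le b$ and $|g_n|\le b^2$. Write $g=g'+g''$, where $\mathcal Dg'=\mathcal T\Delta$ and $g''_n$ is the average of the $n$th skew-diagonal of $\Delta_U\Delta_V^H$.

The mean squared norm of any $\omega_n$ distinct rows of $\Delta$ is at most $\min\{b^2,\|\Delta\|_F^2/\omega_n\}\le a_n$. By Cauchy–Schwarz, this minimum also bounds $|g''_n|$, so $\omega_n|g_n''|^2\le a_n\|\Delta\|_F^2$. By (E1) and (9), $\sum_nq_na_n\le10^{-4}/\kappa$. Therefore

$$\sum_nq_n\omega_n|g_n''|^2\le10^{-4}\kappa^{-1}\|\Delta\|_F^2.\tag{22}$$

Checking the two cases in the definition of $a_n$ gives $|g_n|^2/a_n\le a_n+\omega_n|g_n|^2/r^2$. Since $|h_n|\le q_n|g_n|$, we obtain from (19) and (22)

$$\sum_n\frac{|h_n|^2}{\lambda_n}\le\frac1{1200\kappa}\sum_n\frac{q_n|g_n|^2}{a_n}\le\frac{10^{-4}+(\sqrt{5\kappa}+0.01)^2}{1200\kappa}\le\frac1{200}.$$

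Now (17) gives (14). By Cauchy–Schwarz and (E1), we also have $\|\mathcal S(h)\|\le\sum_n|h_n|\le0.1$.

**2) The gradient.** Decompose

$$\mathcal S(h)Z=\mathcal S(h)\Delta+\mathcal T^*\operatorname{diag}(d-1)\mathcal T\Delta+\mathcal S\big((d-1)\circ g''\big)Z_\star .$$

Each term has Frobenius norm at most $0.1\|\Delta\|_F$. For the first this was just shown, for the second it is (E2), and for the third it follows from (19) and (22).

Next, $Z_\star^HZ_\star=2\Sigma$ and $\mathcal S(x^\star)Z_\star=Z_\star\Sigma$, while alignment gives $\Delta^HZ_\star=Z_\star^H\Delta$. Expanding around $Z_\star$, we get

$$\tfrac12ZZ^HZ-\mathcal S(x^\star)Z=\Delta\Sigma+\big(Z_\star Z_\star^H-\mathcal S(x^\star)\big)\Delta+E=\mathcal A\Delta+E .$$

The remainder $E$ consists of three quadratic terms and one cubic term, so

$$\|E\|_F\le\tfrac12(3\sqrt{2\kappa}+r)\|\Delta\|_F^2\le3\sqrt\gamma\,\|\Delta\|_F\le0.1\|\Delta\|_F .$$

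Finally, $\|\mathcal S(\xi)\Delta\|_F\le0.01\|\Delta\|_F$. Substituting these bounds in (4) gives (15). ∎

## APPENDIX B: PROOF OF PROPOSITION 2

**1) The adapted norm.** By (E1) and Weyl's inequality, $\Sigma^0\succeq0.98I$ and $\|Z^0\|\le2\sqrt\kappa$. The singular vector equations read $Z^0\Sigma^0=\mathcal S(x^\star+\xi+\zeta)Z^0$. By Lemma 1 and (20),

$$0.98\|Z^0\|_\sharp\le b/4+0.2\|Z^0\|_\sharp .$$

Hence $\|Z^0\|_\sharp\le b/2$.

**2) The distance.** Let $Z=Z^0Q=Z_\star+\Delta$ be aligned, and put $E=Z_UZ_V^H-X$. Since $Z_U^HZ_U=Z_V^HZ_V$, expanding the squares gives

$$4\|E\|_F^2=\|ZZ^H-Z_\star Z_\star^H\|_F^2+2\big\|\Sigma^{1/2}(U^HZ_U-V^HZ_V)\big\|_F^2 .$$

With $\Gamma=\Delta^H\Delta$ and the Hermitian matrix $P=Z_\star^H\Delta$, we have

$$\begin{aligned}\|ZZ^H-Z_\star Z_\star^H\|_F^2&=\operatorname{tr}\big(\Gamma^2+4P\Gamma+2P^2+4\Sigma\Gamma\big)\\&=\|\Gamma+\sqrt2P\|_F^2+(4-2\sqrt2)\operatorname{tr}(Z_\star^HZ\,\Gamma)+4(\sqrt2-1)\operatorname{tr}(\Sigma\Gamma).\end{aligned}\tag{23}$$

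As $Z_\star^HZ\succeq0$ and $\Sigma\succeq I$, it follows that $\|E\|_F^2\ge0.4\|\Delta\|_F^2$.

On the other hand, $Z_UZ_V^H$ is a best rank-$K$ approximation of $X+\mathcal H(\xi+\zeta)$. Comparing it with $X$ gives

$$\|E\|_F^2\le2\Re\langle\mathcal H(\xi+\zeta),E\rangle\le2\|\mathcal S(\xi+\zeta)Z_\star\|_F\|\Delta\|_F+\|\mathcal S(\xi+\zeta)\|\,\|\Delta\|_F^2 ,$$

where the two terms come from the parts of $E$ that are linear and quadratic in $\Delta$. By (E1) and (E3), $0.38\|\Delta\|_F\le r/3$. Thus $\operatorname{dist}(Z^0)\le r$. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

The gradient step commutes with right multiplication by a unitary matrix, which preserves $\operatorname{dist}$ and $\|\cdot\|_\sharp$. So we may assume that $Z=Z_\star+\Delta$ is aligned.

**1) The distance.** Since $\eta\le1/(2\kappa)$, we have $\|\Delta-\eta\mathcal A\Delta\|_F\le(1-\eta)\|\Delta\|_F$. Together with (15), this gives (16). By (E3), the right side of (16) is at most $r$.

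**2) The adapted norm.** The singular values of $Z$ lie in $[\sqrt2-r,\sqrt{2\kappa}+r]$, and $r\le1/30$. So $0.9I\preceq\frac12Z^HZ\preceq2\kappa I$. By (4),

$$Z^+=Z\big(I-\tfrac\eta2Z^HZ\big)+\eta\,\mathcal S(\xi)Z-\eta\,\mathcal S(h)Z+\eta\,\mathcal S(x^\star)Z .$$

Lemma 1, (14) and (20) now give

$$\|Z^+\|_\sharp\le(1-0.9\eta+0.1\eta+0.1\eta)\frac b2+\eta\,\frac b4\le\frac b2 .$$

Hence $Z^+\in\mathcal R$. ∎
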